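# Lipschitz Stability in Pointwise Norms for State-Constrained Elliptic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed linear–quadratic elliptic control problems with arbitrary pointwise state constraints are considered on $C^{1,1}$ domains, for operators with Lipschitz leading coefficients. Their optimal states are known to depend Lipschitz continuously on the data in $H^2$. In dimensions $N=2,3$ this is shown to hold also in $W^{1,\infty}$, for perturbations of the state term of the objective by measures, and of the control term and the source in $L^p$, $p>N$. In dimensions $4\le N\le 7$, an $L^\infty$ estimate holds for perturbations in $L^{p/2}\times L^p\times L^p$, $p>N/2$. Nothing is assumed about the contact set, and the constants do not depend on the bounds. The $W^{1,\infty}$ estimate extends to a semilinear problem under the usual coercivity condition. Examples with smooth data and a constant bound show that no modulus of continuity can be added to these norms, that the control is in general not Lipschitz stable in any $L^q$ with $q>2$, and that the $L^\infty$ estimate fails for $N\ge9$.

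**Keywords.** Optimal control, state constraints, Lipschitz stability, gradient estimates, fourth order variational inequalities

**Mathematics Subject Classification.** 49K20, 49K40, 35J86, 90C31

## 1. Introduction

We are concerned with the following problem on a bounded domain $\Omega\subset\mathbb R^N$, which depends on a perturbation $\delta=(\delta_1,\delta_2,\delta_3)$:

$$\text{Minimize}\quad \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|_{L^2(\Omega)}^2-\langle\delta_1,y\rangle-\int_\Omega u\,\delta_2 \tag{1}$$

subject to the state equation

$$\mathcal Ay:=-\operatorname{div}(A\nabla y)+a_0y=u+\delta_3\ \text{ on }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{2}$$

and to the pointwise state constraints

$$y_a\le y\le y_b\quad\text{on }\Omega. \tag{3}$$

For $N\le3$, Griesse [7, Theorem 2.3] proved that the solutions belonging to two perturbations satisfy

$$\|y'-y''\|_{H^2}+\|u'-u''\|_{L^2}\le L\,\|\delta'-\delta''\|_{W'\times L^2\times L^2}, \tag{4}$$

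where $W=H^2(\Omega)\cap H_0^1(\Omega)$. He also obtained a local version for a semilinear equation [7, Theorem 3.10]. In three dimensions, (4) controls the state in $C^{0,1/2}(\overline\Omega)$. It gives no pointwise information on the gradient when $N\ge2$.

For control constraints and mixed constraints the multipliers are functions, and stability in $L^\infty$ is available, see [10] and [1]. We also refer to [14] for full stability under control constraints. For pure state constraints the multiplier is a measure [3], and no estimate for the difference of two multipliers in total variation is at hand. Convergence of local solutions under a broad class of perturbations is proved in [8]. Eliminating $u$ turns (1)–(3) into a fourth order obstacle problem. The regularity of a single solution, for regular obstacles, is studied in [2, 4, 5], and stability for the plate under assumptions on the contact set in [13]. We know of no Lipschitz estimate for (1)–(3) with $N\ge2$ that goes beyond the consequences of (4) and holds without such assumptions.

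Our main result, Theorem 2.3, provides one. Let $\Omega$ be of class $C^{1,1}$, let $A$ be Lipschitz, and let $N\in\{2,3\}$ and $p>N$. Then

$$\|y'-y''\|_{W^{1,\infty}}\le L\,\|\delta'-\delta''\|_{\mathcal M\times L^p\times L^p}$$

for arbitrary bounds $y_a,y_b$, although $y'$ and $y''$ themselves need not be Lipschitz functions. In particular, perturbations of $y_d$ in $L^2(\Omega)$ are covered under exactly the hypotheses of [7]. For $N=3$ we also improve the norm of the control from $L^2$ to a Morrey norm. For $4\le N\le7$, where $W$ contains unbounded functions, we obtain an $L^\infty$ estimate for the state under perturbations in $L^{p/2}\times L^p\times L^p$, $p>N/2$.

The proof rests on the fact that convex combinations of admissible states with *variable* coefficients are admissible. The difference $y'-y''$ therefore satisfies an inequality in which any nonnegative weight may be inserted. The weights we use are not new. They come from the work of Maz'ya [12] and of Mayboroda and Maz'ya [11] on the biharmonic Dirichlet problem in arbitrary domains, where the solution and its gradient vanish outside the domain. In our situation, $y'-y''$ solves no equation on a known set and need not vanish anywhere in $\Omega$, and the coefficients are merely Lipschitz. Most of the work goes into these points.

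Section 2 states the main theorem and reduces it to a regularity result, which is proved in Section 3. Section 4 treats the semilinear problem of [7]. Section 5 contains the counterexamples.

We write $\mathcal M(\Omega)$ for the finite signed measures on $\Omega$ with the total variation norm, and $B_r(x)$ for open balls, with $B_r=B_r(0)$. The Morrey norm is

$$\|v\|_{L^{2,d}}=\sup_{x\in\Omega,\ r>0}r^{-d/2}\|v\|_{L^2(\Omega\cap B_r(x))}.$$

Repeated coordinate indices are summed.

## 2. Linear–quadratic distributed control

*Assumption 2.1.* The domain $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded and of class $C^{1,1}$. The matrix $A$ is symmetric, uniformly elliptic and Lipschitz on $\overline\Omega$, and $0\le a_0\in L^\infty(\Omega)$. We have $y_d,u_d\in L^2(\Omega)$ and $\gamma>0$. The bounds are arbitrary functions with values in $[-\infty,\infty]$ such that

$$K=\{y\in W: y_a\le y\le y_b\}$$

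is nonempty. The inequalities are imposed everywhere if $N\le3$, and almost everywhere if $N\ge4$.

The following fact is standard, see [6, Theorem 9.15 and Lemma 9.17].

**Proposition 2.2** (The State Equation). *For $1<q<\infty$, the operator $\mathcal A$ is an isomorphism from $W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega)$ onto $L^q(\Omega)$.*

After elimination of $u$, the objective is a strongly convex quadratic functional on the closed convex set $K\subset W$. Hence (1)–(3) has a unique solution for each $\delta\in W'\times L^2\times L^2$.

To treat all dimensions together, we put

$$k=\begin{cases}1,&N\in\{2,3\},\\ 0,&4\le N\le7,\end{cases}\qquad d=N-4+2k,$$

and, for $p>N/(2-k)$,

$$X_p=\begin{cases}\mathcal M(\Omega)\times L^p(\Omega)\times L^p(\Omega),&N\in\{2,3\},\\ L^{p/2}(\Omega)\times L^p(\Omega)\times L^p(\Omega),&4\le N\le7.\end{cases}$$

By Sobolev's theorem, $X_p$ is continuously embedded in $W'\times L^2\times L^2$.

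**Theorem 2.3** (Pointwise Lipschitz Continuity). *Let Assumption 2.1 hold, let $2\le N\le7$ and $p>N/(2-k)$. There is a constant $L$, depending only on $\Omega,A,a_0,\gamma$ and $p$, with the following property. If $\delta',\delta''\in W'\times L^2\times L^2$ and $\delta'-\delta''\in X_p$, then the corresponding solutions of (1)–(3) satisfy*

$$\|y'-y''\|_{H^2}+\|y'-y''\|_{W^{k,\infty}}+\|u'-u''\|_{L^{2,d}}\le L\,\|\delta'-\delta''\|_{X_p}. \tag{5}$$

The proof has two ingredients. The first is a localized form of the monotonicity argument behind (4).

**Lemma 2.4** (Weighted Monotonicity). *Put $z=y'-y''$, $\delta=\delta'-\delta''$, $F=\delta_3+\delta_2/\gamma$ and $m=(\delta_1-z)/\gamma$. Then*

$$\int_\Omega(\mathcal Az-F)\,\mathcal A(wz)\le\langle m,wz\rangle\qquad\text{for all }0\le w\in W^{2,\infty}(\Omega). \tag{6}$$

*Proof.* The state $y'$ satisfies

$$\int_\Omega\big(\gamma(\mathcal Ay'-\delta_3'-u_d)-\delta_2'\big)\mathcal A\varphi+\int_\Omega(y'-y_d)\varphi-\langle\delta_1',\varphi\rangle\ge0\quad\text{for all }\varphi\in K-y',$$

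and likewise for $y''$. We may assume $w\le1$. Then $y'-wz$ and $y''+wz$ belong to $W$ and lie pointwise between $y'$ and $y''$, so they belong to $K$. Take $\varphi=-wz$ for $y'$ and $\varphi=wz$ for $y''$, and add. $\square$

The second ingredient no longer refers to the constraints. It is proved in Section 3.

**Proposition 2.5** (Regularity). *Let $2\le N\le7$ and $p>N/(2-k)$. Suppose that $z\in W$, $F\in L^p(\Omega)$ and $m\in\mathcal M(\Omega)$ satisfy (6), and that $m=0$ if $N\ge4$. Then*

$$\|z\|_{W^{k,\infty}}+\|\mathcal Az\|_{L^{2,d}}\le C\big(\|F\|_{L^p}+\|m\|_{\mathcal M}\big),$$

*where $C$ depends only on $\Omega,A,a_0$ and $p$.*

*Proof of Theorem 2.3.* Since $N/(2-k)<4$, we may assume $p\le4$. The choice $w=1$ in (6) gives

$$\gamma\|\mathcal Az\|_{L^2}^2+\|z\|_{L^2}^2\le\int_\Omega(\gamma\delta_3+\delta_2)\mathcal Az+\langle\delta_1,z\rangle .$$

Thus $\|z\|_{H^2}\le C\|\delta\|_{X_p}$.

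If $N\le3$, it follows that $\|m\|_{\mathcal M}\le C\|\delta\|_{X_p}$, and Proposition 2.5 applies directly. If $N\ge4$, then $\|m\|_{L^{p/2}}\le C\|\delta\|_{X_p}$ and $\mathcal A^{-1}m\in W^{2,p/2}\subset L^p$. Moreover, $\langle m,\varphi\rangle=\int_\Omega(\mathcal A^{-1}m)\mathcal A\varphi$ for $\varphi\in W$. We then apply Proposition 2.5 with $(F+\mathcal A^{-1}m,0)$ in place of $(F,m)$.

Finally, $u'-u''=\mathcal Az-\delta_3$, and $L^p\subset L^{2,d}$ by Hölder's inequality. $\square$

**Remark 2.6.**

1. The value $p=N/(2-k)$ is not admissible. In the absence of bounds, the perturbation $\delta=(z,0,\mathcal Az)$ with $z\in C_c^\infty(\Omega)$ changes the optimal state by $z$, and $W^{2,p}$ is not embedded in $W^{k,\infty}$ for this $p$.

2. Let $N=3$, and suppose that the multipliers $\mu',\mu''$ are measures. The adjoint equations give
$$\langle\mu'-\mu'',\varphi\rangle=\gamma\langle m,\varphi\rangle-\gamma\int_\Omega(\mathcal Az-F)\mathcal A\varphi.$$
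Insert a standard cutoff function for $B_r(x)\subset\Omega$, for which $\|\mathcal A\varphi\|_{L^2}\le Cr^{-1/2}$, and let $r\to0$. The Morrey estimate yields $|\mu'(\{x\})-\mu''(\{x\})|\le C\|\delta'-\delta''\|_{X_p}$. Thus the point masses of the multiplier are Lipschitz stable, uniformly in $x$.

## 3. Proof of the regularity result

We first work on the unit ball. Consider operators $\mathcal L=-a^{ij}\partial_{ij}+b^i\partial_i+c$ such that the symmetric matrix $a$ satisfies $\Lambda^{-1}I\le a\le\Lambda I$ and $\operatorname{Lip}(a),|b|,|c|\le\Lambda$. Let $z\in H^2(B_1)$, $F\in L^2(B_1)$ and $m\in\mathcal M(B_1)$, with $m=0$ if $N\ge4$. We call $(z,F,m)$ an *admissible triple* if

$$\int_{B_1}(\mathcal Lz-F)\,\mathcal L(wz)\le\int_{B_1}wz\,dm\qquad\text{for all }0\le w\in C_c^\infty(B_1). \tag{7}$$

If $N\le3$, then $H^2(B_1)$ is an algebra. By mollification, (7) then extends to all compactly supported $0\le w\in H^2(B_1)$.

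Admissibility is preserved under rescaling. If $B_r(x_0)\subset B_1$, then

$$r^{-k}z(x_0+r\,\cdot),\qquad r^{2-k}F(x_0+r\,\cdot),\qquad r^{4-N-k}m(x_0+r\,\cdot) \tag{8}$$

is an admissible triple for an operator with the same $\Lambda$. Here $m(x_0+r\,\cdot)$ is the measure $E\mapsto m(x_0+rE)$. Note that $4-N-k\ge0$ for $N\le3$. We write

$$|z|_{0,r}=\|z(r\,\cdot)\|_{L^2(B_1)},\qquad |z|_{2,r}=\|z(r\,\cdot)\|_{H^2(B_1)}.$$

In the local results, constants depend only on $N$, $\Lambda$ and the exponent $p$ or $\sigma$, unless indicated otherwise. The argument consists of five steps.

1. We derive a Caccioppoli inequality (Lemma 3.1).
2. We recall two weighted inequalities for the bi-Laplacian (Lemma 3.2).
3. We bound $z$ on all balls around a point. For $k=1$, the bound contains the value of $z$ at that point (Lemma 3.3).
4. We estimate $\nabla z$ on balls where $z$ has no zero (Lemma 3.4), and combine this with Step 3 (Lemma 3.5).
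5. We reduce boundary points to interior points by reflection.

We begin with **Step 1**.

**Lemma 3.1** (Caccioppoli Inequality). *Every admissible triple satisfies*

$$\|z\|_{H^2(B_{1/2})}\le C\big(\|z\|_{L^2(B_1)}+\|F\|_{L^2(B_1)}+\|m\|_{\mathcal M}\big).$$

*Proof.* Let $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$. Put $\zeta=\eta^2z$ and $e=\|\eta\nabla z\|_{L^2}+\|z\|_{L^2}$. Then

$$\mathcal L(\eta^4z)=\eta^2(\eta^2\mathcal Lz+e_1),\qquad \mathcal L\zeta=\eta^2\mathcal Lz+e_2,\qquad \|e_i\|_{L^2}\le Ce.$$

We use (7) with $w=\eta^4$, the estimate $\|\zeta\|_{H^2}\le C(\|\mathcal L\zeta\|_{L^2}+\|\zeta\|_{L^2})$ from [6, Theorem 9.11], and the embedding $H^2\subset L^\infty$ for $N\le3$. They give

$$\|\zeta\|_{H^2}^2\le C\big(e^2+\|F\|_{L^2}^2+\|m\|_{\mathcal M}\|\zeta\|_{H^2}\big).$$

The identity $\int\eta^2|\nabla z|^2=-\int z\Delta\zeta-2\int\eta z\,\nabla\eta\cdot\nabla z$ shows that $e^2\le C\|z\|_{L^2}(\|\zeta\|_{H^2}+\|z\|_{L^2})$. The claim follows from Young's inequality. $\square$

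In **Step 2** only the dimensions $3$ and $7$ are needed. For $N=3$ we define

$$\mathsf w(x)=3-|x|\quad(|x|\le1),\qquad \mathsf w(x)=3|x|^{-1}-|x|^{-2}\quad(|x|\ge1).$$

For $N=7$ we define $\mathsf w=|\cdot|^{-3}*\phi$, where $0\le\phi\in C_c^\infty(\mathbb R^7)$ and $\phi=1$ on $B_1$. In both cases $\mathsf w>0$, multiplication by $\mathsf w$ is bounded on $H^2(B_1)$, and

$$|D^i\mathsf w(x)|\le C|x|^{-d-i}\qquad(|x|\ge1,\ i=0,1,2). \tag{9}$$

Put $Q(\zeta)=\int_{\mathbb R^N}\Delta\zeta\,\Delta(\mathsf w\zeta)$. The inequalities behind the next lemma are due to Mayboroda and Maz'ya [11] for $N=3$ and to Maz'ya [12] for $N=7$. We include the computations because we need slightly different forms.

**Lemma 3.2** (Weighted Positivity). *Let $\zeta\in H^2(\mathbb R^N)$ have compact support.*

(a) *If $N=3$, then $\displaystyle3\int_{\partial B_1}(\zeta-\zeta(0))^2\le Q(\zeta)-\zeta(0)\int_{\mathbb R^3}\Delta\zeta\,\Delta\mathsf w$.*

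(b) *If $N=7$, then $\|\zeta\|_{L^2(B_1)}^2\le C\,Q(\zeta)$.*

*Proof.* Write $x=e^s\omega$ with $|\omega|=1$.

(a) Suppose first that $\zeta\in C_c^\infty(\mathbb R^3\setminus\{0\})$, and expand $e^{-s}\zeta$ in orthonormal spherical harmonics. A coefficient $v(s)$ belonging to the eigenvalue $\kappa\in\{0,2,6,\dots\}$ contributes

$$\int_{\mathbb R}Gv\,\big(v''''+2v'''-(1+2\kappa)v''-2(1+\kappa)v'+\kappa(\kappa-2)v\big)\,ds$$

to $Q(\zeta)$. Here $G=3e^s-e^{2s}$ for $s\le0$ and $G=3-e^{-s}$ for $s\ge0$. The function $G$ is of class $C^2$, and $G$, $G'$ and $G'-G''$ are positive. Moreover, $G''''-2G'''-G''+2G'$ is six times the Dirac measure at $0$. Integration by parts turns the contribution into

$$3v(0)^2+\int_{\mathbb R}G(v'')^2+\big(3G'-2G''+(1+2\kappa)G\big)(v')^2+\kappa\big((\kappa-2)G+G'-G''\big)v^2\,ds.$$

The integrand is nonnegative, so $Q(\zeta)\ge3\int_{\partial B_1}\zeta^2$. By density, this holds whenever $\zeta(0)=0$.

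In general, apply this inequality to $\zeta-\zeta(0)\chi(\cdot/T)$, where $\chi\in C_c^\infty(\mathbb R^3)$ equals $1$ near $0$. For large $T$, (9) gives

$$Q\big(\zeta-\zeta(0)\chi(\cdot/T)\big)=Q(\zeta)-\zeta(0)\int\Delta\zeta\,\Delta\mathsf w+O(T^{-2}).$$

Let $T\to\infty$.

(b) By density, we may assume that $\zeta$ is smooth. Expand $\zeta$ itself in spherical harmonics. A coefficient $v$ with eigenvalue $\kappa\ge0$ contributes to $\int|x|^{-3}\zeta\,\Delta^2\zeta$ the amount

$$\begin{aligned}&\int_{\mathbb R}v\,\big(v''''+6v'''-(1+2\kappa)v''-(30+6\kappa)v'+\kappa(\kappa+6)v\big)\,ds\\ &\qquad=(15+3\kappa)\,v(-\infty)^2+\int_{\mathbb R}(v'')^2+(1+2\kappa)(v')^2+\kappa(\kappa+6)v^2\,ds.\end{aligned}$$

Hence $\int|x-\xi|^{-3}\zeta\,\Delta^2\zeta\,dx\ge15|\partial B_1|\,\zeta(\xi)^2$ for $\xi=0$, and by translation for all $\xi$. Multiply by $\phi(\xi)$ and integrate. $\square$

We come to **Step 3**, the central estimate.

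**Lemma 3.3** (Growth at a Point). *Let $2\le N\le7$ and $\sigma,M>0$. Suppose that an admissible triple satisfies*

$$\|z\|_{L^2(B_1)}+\|m\|_{\mathcal M}\le M,\qquad\|F\|_{L^2(B_r)}\le Mr^{d/2+\sigma}\quad(0<r\le1).$$

*Then, for $0<r\le\frac12$,*

$$|z|_{2,r}\le CM\quad\text{if }k=0,\qquad |z|_{2,r}\le C\big(Mr+|z(0)|\big)\quad\text{if }k=1. \tag{10}$$

*Proof.* Lemma 3.1, applied to (8), gives

$$|z|_{2,r/2}\le C\big(|z|_{0,r}+Mr^k\big)\qquad(0<r\le1). \tag{11}$$

It is therefore enough to prove (10) for $|z|_{0,r}$ and small $r$.

*Reductions.* If $N\notin\{3,7\}$, we add variables $t\in\mathbb R^n$ so as to reach dimension $3$ (for $N=2$) or $7$ (for $N=4,5,6$). Regard $z$ and $F$ as independent of $t$, and replace $\mathcal L$ by $\mathcal L-\Delta_t$ and $m$ by $m\otimes dt$. Since $\int\Delta_tw\,dt=0$, inequality (7) for a weight $w(x,t)$ is the original inequality for the weight $\int w\,dt$. The hypotheses persist with $CM$ in place of $M$, and the conclusion for the extended function implies that for $z$.

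So let $N\in\{3,7\}$. After a linear change of variables and a dilation, which change $\Lambda$ and $M$ in a controlled way, we may also assume that $a(0)=I$.

*Freezing the coefficients.* Let $R\in(0,\frac18]$, to be fixed later. Choose $\chi\in C_c^\infty(B_{2R})$ with $\chi=1$ on $B_R$ and $|D^i\chi|\le CR^{-i}$, and put $\zeta=\chi z$. Suppose that $0<\rho\le R$ and $H\ge M$ satisfy

$$|z|_{0,r}\le Hr^k\qquad\text{for all }r\in[\rho,1]. \tag{12}$$

We claim that

$$\rho^{-2k}Q\big(\zeta(\rho\,\cdot)\big)\le CRH^2+CMH+C_RM^2. \tag{13}$$

The left side equals $\int\Delta\zeta\,\Delta(w_\rho\zeta)$, where $w_\rho=\rho^{-d}\mathsf w(\cdot/\rho)$. We use (7) with $w=\chi^2w_\rho$. By (9) and Lemma 3.1, all integrals over $B_{2R}\setminus B_R$ are bounded by $C_RM^2$. Hence the left side of (13) is at most

$$\int_{B_R}\big|\Delta z\,\Delta(w_\rho z)-\mathcal Lz\,\mathcal L(w_\rho z)\big|+\int_{B_R}|F\,\mathcal L(w_\rho z)|+\int_{B_R}|w_\rho z|\,d|m|+C_RM^2. \tag{14}$$

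Put $r_j=2^j\rho$. Split $B_R$ into $S_0=B_\rho$ and the nonempty ones among the sets $S_j=B_R\cap(B_{r_j}\setminus B_{r_{j-1}})$, $j\ge1$. For these, $r_j<2R$. By (11) and (12), $|z|_{2,r_j}\le CHr_j^k$. Together with the properties of $\mathsf w$, this gives, for $i=0,1,2$,

$$\|D^iz\|_{L^2(S_j)}\le CHr_j^{d/2+2-i},\qquad\|D^i(w_\rho z)\|_{L^2(S_j)}\le CHr_j^{-d/2+2-i}.$$

Since $a(0)=I$, we have $|(\mathcal L+\Delta)v|\le C(r_j|D^2v|+|\nabla v|+|v|)$ on $S_j$. Thus $S_j$ contributes at most $CH^2r_j$ to the first integral in (14), and at most $CMHr_j^\sigma$ to the second. The third integral occurs only for $N=3$. In that case $|w_\rho z|\le Cr_j^{-1}|z|_{2,r_j}\le CH$ on every $S_j$, so the integral is at most $CMH$. Summation proves (13).

*The case $N=7$.* For $0<\tau<R$, put $H=M+\sup_{\tau\le r\le1}|z|_{0,r}<\infty$. Then (12) holds for all $\rho\in[\tau,R]$. Lemma 3.2(b) and (13) bound $|z|_{0,\rho}^2$ for these $\rho$, while $|z|_{0,r}\le C_RM$ for $r\ge R$. Therefore

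$$H^2\le CRH^2+CMH+C_RM^2.$$

Fix $R$ with $CR\le\frac12$. Then $H\le CM$, independently of $\tau$.

*The case $N=3$.* Fix $\tau>|z(0)|/M$ and put

$$S=M+\sup_{0<r\le1}\frac{|z|_{0,r}}{r+\tau}.$$

This is finite because $z$ is continuous. For each $\rho\le R$, (12) holds with $H=S(1+\tau/\rho)$.

We estimate the last term in Lemma 3.2(a) for the function $\zeta(\rho\,\cdot)$. We have $\Delta\mathsf w\in L^2(B_1)$ and $\Delta\mathsf w=-2|x|^{-4}$ outside $B_1$. Only dyadic shells with $r_j<4R$ meet the support of $\zeta$, and for them $|\zeta|_{2,r_j}\le C|z|_{2,r_j}\le CHr_j$. Hence

$$\int\big|\Delta(\zeta(\rho\,\cdot))\,\Delta\mathsf w\big|\le C\sum_{j\ge0}2^{-4j}\,2^j\,Hr_j\le CH\rho=CS(\rho+\tau).$$

Now Lemma 3.2(a), (13) and $|z(0)|\le M\tau$ yield

$$\int_{\partial B_1}z(\rho\omega)^2\,d\omega\le(\rho+\tau)^2\big(CRS^2+CMS+C_RM^2\big)\qquad(0<\rho\le R).$$

Multiplying by $\rho^2$ and integrating over $(0,r)$, we obtain the same bound for $|z|_{0,r}^2$, with $r\le R$ in place of $\rho$. Radii $r\ge R$ are handled as before. Thus $S^2\le CRS^2+CMS+C_RM^2$, and $S\le CM$ once $R$ is fixed small enough. Let $\tau\downarrow|z(0)|/M$. $\square$

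For $k=1$, estimate (10) has the desired form only on radii above $|z(0)|/M$. **Step 4** deals with the smaller radii.

**Lemma 3.4** (Balls without Zeros). *Let $N\in\{2,3\}$ and $N<p\le4$. Let $(z,F,m)$ be admissible, suppose that $z$ has no zero in $B_1$, and let $M\ge\|z\|_{H^2(B_1)}+\|F\|_{L^p(B_1)}+\|m\|_{\mathcal M}$. Then*

$$\|\nabla z\|_{L^\infty(B_{1/8})}\le CM,\qquad\|D^2z\|_{L^2(B_r)}\le CMr^{d/2}\quad(0<r\le\tfrac18).$$

*Proof.* After changing the sign of the triple, we may assume $z>0$. For $0\le\varphi\in C_c^\infty(B_1)$, the weight $w=\varphi/z$ belongs to $H^2$. By (7), the distribution

$$\varphi\mapsto\int\varphi\,dm-\int(\mathcal Lz-F)\mathcal L\varphi$$

is nonnegative, so it is a measure. Testing with a cutoff function shows that its mass on $B_{1/2}$ is at most $CM$. Consequently there is $\nu\in\mathcal M(B_{1/2})$ with $\|\nu\|_{\mathcal M}\le CM$ and

$$\int(\mathcal Lz-F)\,\mathcal L\varphi=\int\varphi\,d\nu\qquad\text{for all }\varphi\in C_c^\infty(B_{1/2}).$$

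If $N=2$, put $Z=0$. If $N=3$, put

$$Z=\int E_\xi\,d\nu(\xi),\qquad E_\xi(x)=-\frac{|a(\xi)^{-1/2}(x-\xi)|}{8\pi\sqrt{\det a(\xi)}}.$$

We have $|E_\xi|+|\nabla E_\xi|\le C$ and $|D^2E_\xi|\le C|x-\xi|^{-1}$ on $B_1$. Therefore

$$\|Z\|_{W^{1,\infty}(B_1)}\le CM,\qquad\|D^2Z\|_{L^2(B_r)}\le CMr^{d/2}\quad(r\le1). \tag{15}$$

Let $h=\mathcal L(z-Z)-F$, so that $\|h\|_{L^2}\le CM$. We claim that

$$\Big|\int h\,\mathcal L\varphi\Big|\le CM\|\varphi\|_{W^{2,6/5}}\qquad\text{for all }\varphi\in C_c^\infty(B_{1/2}). \tag{16}$$

For $N=2$ this follows from $W^{2,6/5}\subset L^\infty$. For $N=3$, put $\mathcal L_\xi=-a^{ij}(\xi)\partial_{ij}$. The function $E_\xi$ is a fundamental solution of $\mathcal L_\xi^2$, that is, $\int\mathcal L_\xi E_\xi\,\mathcal L_\xi\varphi=\varphi(\xi)$. Since $a$ is Lipschitz,

$$|\mathcal LE_\xi\,\mathcal L\varphi-\mathcal L_\xi E_\xi\,\mathcal L_\xi\varphi|\le C|D^2\varphi|+C|x-\xi|^{-1}(|\nabla\varphi|+|\varphi|).$$

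As $W^{2,6/5}\subset H^1$, the integral of the right side is at most $C\|\varphi\|_{W^{2,6/5}}$. Integration with respect to $\nu$ gives (16). By density, (16) holds for all $\varphi\in H^2$ with compact support in $B_{1/2}$.

Given $g\in C_c^\infty(B_{1/4})$, let $\psi\in H^2(B_1)\cap H^1_0(B_1)$ solve $-a^{ij}\partial_{ij}\psi=g$. By [6, Theorem 9.15 and Lemma 9.17],

$$\|\psi\|_{H^1}\le C\|\psi\|_{W^{2,6/5}}\le C\|g\|_{L^{6/5}}.$$

The constant is uniform because the admissible matrices $a$ form a compact subset of $C(\overline{B_1})$. Take $\varphi=\eta\psi$ in (16), with $\eta\in C_c^\infty(B_{1/2})$ equal to $1$ on $B_{1/4}$. Since $|\mathcal L\varphi-g|\le C(|\nabla\psi|+|\psi|)$, we get $|\int hg|\le CM\|g\|_{L^{6/5}}$. Hence $\|h\|_{L^6(B_{1/4})}\le CM$.

It follows that $\mathcal L(z-Z)=F+h$ is bounded by $CM$ in $L^p(B_{1/4})$. Interior regularity [6, Lemma 9.16 and Theorem 9.11] gives $\|z-Z\|_{W^{2,p}(B_{1/8})}\le CM$. Since $p>N$, the assertions follow from this estimate and (15). $\square$

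**Lemma 3.5** (Interior Estimate). *Let $2\le N\le7$ and $N/(2-k)<p\le4$. Let $(z,F,m)$ be admissible, and let $M>0$ be an upper bound for $\|z\|_{L^2(B_1)}+\|F\|_{L^p(B_1)}+\|m\|_{\mathcal M}$. Then*

$$\|z\|_{W^{k,\infty}(B_{1/2})}\le CM,\qquad\|z\|_{H^2(B_r(x)\cap B_{1/2})}\le CMr^{d/2}\quad(x\in B_{1/2},\ 0<r\le\tfrac14).$$

*Proof.* We rescale $B_{1/2}(x)$ to $B_1$ by (8) and work at the centre. By Hölder's inequality, Lemma 3.3 applies with $\sigma=2-k-N/p>0$.

If $k=0$, then (10) bounds $z$ at its Lebesgue points, and $\|z\|_{H^2(B_r)}\le Cr^{N/2-2}|z|_{2,r}\le CMr^{d/2}$.

Let $k=1$. Lemma 3.1 gives $|z(0)|\le CM$. It suffices to prove that

$$\limsup_{x\to0}\frac{|z(x)-z(0)|}{|x|}\le CM,\qquad\|D^2z\|_{L^2(B_r)}\le CMr^{d/2}\quad(r\le\tfrac12). \tag{17}$$

Indeed, a continuous function that satisfies the first inequality at every point of a ball is Lipschitz there with constant $CM$. The lower order terms in the $H^2$ norm are then bounded as well.

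If $z(0)=0$, then (17) follows from (10) and $H^2\subset L^\infty$. Otherwise put $\tau=\min\{|z(0)|/M,\frac12\}$. Then $M\tau\le|z(0)|\le CM\tau$, and (10) gives $|z|_{2,\tau}\le CM\tau$. The embedding $H^2\subset C^{0,1/2}$ yields

$$|z(x)-z(0)|\le CM\tau\,(|x|/\tau)^{1/2}\qquad\text{on }B_\tau.$$

So $z$ has no zero in $B_{\theta\tau}$, where $\theta\in(0,1)$ depends only on $N,\Lambda$ and $p$.

For $r\ge\theta\tau/8$, (10) gives $|z|_{2,r}\le CMr$, which implies the second inequality in (17) for these radii. In particular, the triple (8) with $r=\theta\tau$ satisfies the hypotheses of Lemma 3.4 with the bound $CM$. That lemma gives the first inequality in (17), and the second one for $r\le\theta\tau/8$. $\square$

It remains to carry out **Step 5**.

*Proof of Proposition 2.5.* We may assume $p\le4$. The choice $w=1$ in (6) gives $\|z\|_{H^2}\le C(\|F\|_{L^2}+\|m\|_{\mathcal M})$. Since $A$ is Lipschitz, $\mathcal A$ has the form of $\mathcal L$, and Lemma 3.5 applies on balls contained in $\Omega$.

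Near a boundary point, choose $C^{1,1}$ coordinates $(\bar x,t)\in\mathbb R^{N-1}\times\mathbb R$ in which $\Omega$ is given by $t>0$. The transformed operator has Lipschitz leading coefficients $\tilde a^{ij}$ and bounded lower order coefficients. For $i<N$, the functions $g^i(\bar x)=\tilde a^{iN}(\bar x,0)/\tilde a^{NN}(\bar x,0)$ are Lipschitz. With a mollifier $\eta$ on $\mathbb R^{N-1}$, put

$$\Theta^i(\bar x,t)=t\int g^i(\bar x-t\xi)\,\eta(\xi)\,d\xi.$$

Integration by parts gives, for $j<N$,

$$\partial_j\Theta^i=\int g^i(\bar x-t\xi)\,\partial_j\eta\,d\xi,\qquad\partial_t\Theta^i=\int g^i(\bar x-t\xi)\big(\eta-\operatorname{div}(\xi\eta)\big)\,d\xi.$$

Thus $\Theta^i\in C^{1,1}$, and on $\{t=0\}$ we have $\partial_j\Theta^i=0$ and $\partial_t\Theta^i=g^i$. The map $(\bar x,t)\mapsto(\bar x-\Theta(\bar x,t),t)$ is therefore a local $C^{1,1}$ diffeomorphism. In the resulting coordinates, the coefficient with index $iN$, $i<N$, equals $\tilde a^{iN}-g^i\tilde a^{NN}=0$ on $\{t=0\}$.

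Multiply the transformed operator and $F$ by the square root of the Jacobian, which is positive and Lipschitz. After a dilation, (6) becomes (7) with the integrals taken over $B_1\cap\{t>0\}$, for all $0\le w\in C_c^\infty(B_1)$.

Extend $z$, $F$, $m$, $b^N$ and $a^{iN}=a^{Ni}$ ($i<N$) oddly in $t$, and the other coefficients evenly. Then $z\in H^2(B_1)$, because its trace vanishes. The matrix $a$ is Lipschitz, because its odd entries vanish on $\{t=0\}$. The extended operator commutes with the reflection. Hence the integrals over the lower half ball equal those over the upper half ball with the reflected weight, and the extended triple is admissible.

Lemma 3.5 now applies near the boundary point, and its estimates are preserved by $C^{1,1}$ changes of variables. A finite covering of $\overline\Omega$ completes the proof. $\square$

## 4. A semilinear distributed control problem

We turn to the problem studied in [7, Section 3]:

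$$\text{Minimize}\quad\frac12\|y-y_d\|_{L^2}^2+\frac\gamma2\|u-u_d\|_{L^2}^2$$

$$\text{s.t.}\quad-D\Delta y+\beta y^3+\alpha y=u+f\ \text{ on }\Omega,\qquad y\in K. \tag{18}$$

The parameter is $\pi=(y_d,u_d,f,D,\alpha,\beta,\gamma)\in\Pi_p=L^2\times L^p\times L^p\times\mathbb R^4$, with positive scalar components.

*Assumption 4.1.* We have $N\in\{2,3\}$ and $p>N$. The domain is bounded and of class $C^{1,1}$, and $K$ has nonempty interior in $W$.

A *critical point* is a triple $(y,u,\lambda)$ that satisfies (18), $\lambda=\gamma(u-u_d)$ and

$$\int_\Omega\lambda\big(-D\Delta\varphi+(3\beta y^2+\alpha)\varphi\big)+\int_\Omega(y-y_d)\varphi\ge0\qquad\text{for all }\varphi\in K-y. \tag{19}$$

This is the optimality system of [7, Proposition 3.5] with the multiplier eliminated. The next theorem needs no second order condition. It converts any $L^2$ estimate for the states into a $W^{1,\infty}$ estimate.

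**Theorem 4.2** (Improvement of the Norm). *Let Assumption 4.1 hold and let $B>0$. Consider parameters $\pi',\pi''$ with norm at most $B$ and with $D,\gamma\ge1/B$, and associated critical points with $\|y'\|_{H^2},\|y''\|_{H^2}\le B$. Then*

$$\begin{aligned}\|y'-y''\|_{H^2}&+\|y'-y''\|_{W^{1,\infty}}+\|u'-u''\|_{L^{2,N-2}}+\|\lambda'-\lambda''\|_{L^{2,N-2}}\\ &\le C\big(\|\pi'-\pi''\|_{\Pi_p}+\|y'-y''\|_{L^2}\big),\end{aligned} \tag{20}$$

*where $C$ depends only on $\Omega,K,p$ and $B$.*

*Proof.* For a critical point, put

$$G=\frac{f+u_d-\beta y^3-\alpha y}{D},\qquad g=-\frac{(3\beta y^2+\alpha)\lambda+y-y_d}{\gamma D^2}.$$

Then $\lambda=\gamma D(-\Delta y-G)$. After division by $\gamma D^2$, inequality (19) reads

$$\int_\Omega(-\Delta y-G)(-\Delta\varphi)\ge\int_\Omega g\varphi\qquad\text{for all }\varphi\in K-y. \tag{21}$$

As in Lemma 2.4, $z=y'-y''$ satisfies (6) with $\mathcal A=-\Delta$, $F=G'-G''$ and $m=g'-g''$. With $e=\|\pi'-\pi''\|_{\Pi_p}$, we have

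$$\|F\|_{L^p}\le C(e+\|z\|_{L^\infty}),\qquad\|m\|_{L^1}\le C(e+\|z\|_{H^2}).$$

The choice $w=1$ gives $\|z\|_{H^2}\le C(e+\|z\|_{L^\infty})$. Since $\|z\|_{L^\infty}\le\varepsilon\|z\|_{H^2}+C_\varepsilon\|z\|_{L^2}$ for every $\varepsilon>0$, we obtain $\|z\|_{H^2}\le C(e+\|z\|_{L^2})$. By Proposition 2.5, the same bound holds for $\|z\|_{W^{1,\infty}}+\|\Delta z\|_{L^{2,N-2}}$.

Since $K$ has interior points, it contains some $y_0\in W^{2,p}(\Omega)$. Take $\varphi=-w(y''-y_0)$ with $0\le w\le1$ in (21). This shows that $y''-y_0$ satisfies (6) with $F=G''+\Delta y_0$ and $m=g''$. Hence $\Delta y''$, and with it $u''$, is bounded in $L^{2,N-2}$. The estimates for $u'-u''$ and $\lambda'-\lambda''$ follow by subtracting the state equations and the relations $\lambda=\gamma(u-u_d)$. $\square$

Let $(y^*,u^*)$ be a local solution for $\pi^*$, with adjoint state $\lambda^*$. The coercivity condition of [7] asks for some $\varrho>0$ such that

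$$\frac12\|y\|_{L^2}^2+3\beta^*\int_\Omega y^*\lambda^*y^2+\frac{\gamma^*}2\big\|-D^*\Delta y+(3\beta^*(y^*)^2+\alpha^*)y\big\|_{L^2}^2\ge\varrho\|y\|_{H^2}^2 \tag{AC}$$

for all $y\in W$. Under (AC), [7, Theorem 3.10] provides, for $\pi$ near $\pi^*$ in $\Pi_2$, a locally unique critical point near $(y^*,u^*,\lambda^*)$. This point is a Lipschitz function of $\pi\in\Pi_2$ with values in $H^2\times L^2\times L^2$. (The two squares on the right side of the estimate printed there are misprints.) Inserting this into (20) gives the following result.

**Corollary 4.3** (Pointwise Lipschitz Stability). *Let Assumption 4.1 and (AC) hold, and let $\pi^*\in\Pi_p$. For $\pi',\pi''$ in a neighborhood of $\pi^*$ in $\Pi_p$, the left side of (20), evaluated at these critical points, is at most $L\|\pi'-\pi''\|_{\Pi_p}$.*

## 5. Optimality of the norms

All examples use the same problem. Let $\Omega=B_2$, and let $\chi\in C_c^\infty(\Omega)$ be radial with $0\le\chi\le1$ and $\chi=1$ on $\overline{B_1}$. We take

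$$\mathcal A=-\Delta,\quad\gamma=1,\quad y_a=-1,\quad y_b=+\infty,\quad y_d=-\chi,\quad u_d=\Delta\chi.$$

The state $y=0$ is strictly feasible. Let $y(g)$ be the optimal state for $\delta=(g,0,0)$.

A *modulus* is a continuous increasing function $\omega$ with $\omega(0)=0$. We write $[v]_\omega$ for the essential supremum of $|v(x)-v(\tilde x)|/\omega(|x-\tilde x|)$.

**Theorem 5.1** (Failure in Stronger Norms). *Let $\Phi:W\to[0,\infty]$ be one of the following functionals:*

(a) *$\Phi(z)=\|\Delta z\|_{L^q}$, where $N\ge2$ and $q>2$;*

(b) *$\Phi(z)=[\nabla z]_\omega$, where $N\ge2$ and $\omega$ is any modulus;*

(c) *$\Phi(z)=[z]_\omega$, where $N\ge4$ and $\omega$ is any modulus;*

(d) *$\Phi(z)=\|z\|_{L^\infty}$, where $N\ge9$.*

*Then there are no $n\in\mathbb N$ and $\varepsilon_0,L>0$ such that*

$$\Phi\big(y(g')-y(g'')\big)\le L\|g'-g''\|_{C^n} \tag{22}$$

*for all $g',g''\in C_c^\infty(\Omega)$ whose $C^n$ norms are less than $\varepsilon_0$.*

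Case (a) concerns the difference of the controls. Case (c) shows in particular that the $W^{1,\infty}$ estimate does not extend to $N\ge4$.

Equip $W$ with the inner product $(y,\varphi)_W=\int_\Omega\Delta y\,\Delta\varphi+y\varphi$. Let $\mathcal R:W'\to W$ be the Riesz map, and let $P$ denote metric projections in $W$. Then $y(g)=P_K(-\chi+\mathcal Rg)$. Each $\Phi$ above is positively homogeneous and lower semicontinuous on $W$. We first show that (22) would carry over to problems in which the state is pinned on a prescribed set.

**Lemma 5.2** (Pinning). *Suppose that (22) holds. Let $E\subset B_1$ be either a compact set with $m$ the Lebesgue measure on $E$, or a finite union of spheres with $m$ the surface measure. Then there is a closed convex cone $C_E$ with*

$$\{z\in W\cap C(\overline\Omega):z=0\text{ on }E\}\subset C_E\subset\{z\in W:z=0\ \ m\text{-a.e.}\}$$

*such that $\Phi(P_{C_E}v)\le L\|(\Delta^2+1)v\|_{C^n}$ for all $v\in C_c^\infty(\Omega)$.*

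*Proof.* Let $\vartheta\ge0$ be smooth with zero set $E$, and so small that $g_0=(\Delta^2+1)(\chi\vartheta)$ has $C^n$ norm less than $\varepsilon_0$. Then $y_0=-\chi+\chi\vartheta$ belongs to $K$ and equals $-1$ exactly on $E$. Moreover, $y_0=y(g_0)$.

As $t\downarrow0$, the convex sets $(K-y_0)/t$ increase. Let $T$ be the closure of their union. Then, as in [15],

$$t^{-1}\big(y(g_0+tg)-y_0\big)=P_{(K-y_0)/t}\mathcal Rg\to P_T\mathcal Rg\quad\text{in }W.$$

Hence $\Phi(P_T\mathcal Rg'-P_T\mathcal Rg'')\le L\|g'-g''\|_{C^n}$ for all $g',g''\in C_c^\infty(\Omega)$.

Keep $g'-g''=(\Delta^2+1)v$ fixed and let $g''\to-jm$ in $W'$, where $j\in\mathbb N$. This is possible because $C_c^\infty(\Omega)$ is dense in $W'$. Elements of $T$ are nonnegative $m$-a.e., so $P_T(-j\mathcal Rm)=0$. Thus $z_j=P_T(v-j\mathcal Rm)$ satisfies $\Phi(z_j)\le L\|(\Delta^2+1)v\|_{C^n}$.

Put $C_E=\{z\in T:\langle m,z\rangle=0\}$. The function $z_j$ minimizes $\frac12\|z-v\|_W^2+j\langle m,z\rangle$ over $T$. Therefore $\|z_j-v\|_W\le\operatorname{dist}(v,C_E)$ and $\langle m,z_j\rangle\to0$. It follows that $z_j\to P_{C_E}v$ weakly and then strongly, which proves the estimate.

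Finally, let $z\in W\cap C(\overline\Omega)$ vanish on $E$, and let $s>0$. Then $z+s\chi$ is positive near $E$, so $y_0+t(z+s\chi)\in K$ for small $t$. Letting $s\to0$ shows that $z\in T$, and hence $z\in C_E$. $\square$

*Proof of Theorem 5.1.* Suppose that (22) holds. Let $\psi\in C^\infty(\mathbb R)$ equal $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$.

(a), (b) Write $x=(\hat x,\check x)$ with $\hat x=(x_1,x_2)$, the variable $\check x$ being absent if $N=2$. Put

$$v=x_1\chi,\qquad E_\varepsilon=\{|\hat x|\le\varepsilon,\ |\check x|\le\tfrac12\},\qquad z_\varepsilon=P_{C_{E_\varepsilon}}v.$$

The functions $\psi_j=\psi(j^{-1}\log|\hat x|)$ satisfy $|D^i\psi_j|\le Cj^{-1}|\hat x|^{-i}$ for $i=1,2$. These derivatives are supported in $e^{-2j}\le|\hat x|\le e^{-j}$. As $|v|\le|\hat x|$, we get $\|v\psi_j\|_W^2=O(1/j)$. Since $v(1-\psi_j)\in C_{E_\varepsilon}$ for small $\varepsilon$, it follows that $z_\varepsilon\to v$ in $W$. Moreover, $\nabla z_\varepsilon=0$ a.e. on $E_\varepsilon$, and $\Phi(z_\varepsilon)$ is bounded by Lemma 5.2.

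In case (b), this gives $|\nabla z_\varepsilon(x)|\le C\omega(|x|)$. In the limit, $1\le C\omega(|x|)$ on $B_1$, which is false.

In case (a), $z_\varepsilon$ is bounded in $W^{2,q}$. For $\varepsilon<r\le\frac12$, Morrey's inequality on the two-dimensional discs $\{|\hat x|<r\}$ gives

$$\int_{E_r}|\nabla z_\varepsilon|^q\le Cr^q\|D^2z_\varepsilon\|_{L^q}^q\le Cr^q.$$

By Fatou's lemma, $r^2\le Cr^q$, which is false for small $r$.

(c) Take $v=\chi$ and $E_\varepsilon=\overline{B_\varepsilon}$. For $N\ge4$ we have $\|\chi\,\psi(j^{-1}\log|x|)\|_W\to0$, so again $z_\varepsilon=P_{C_{E_\varepsilon}}v\to v$. Now $|z_\varepsilon(x)|\le C\omega(|x|)$, which contradicts $v=1$ on $B_1$.

(d) We repeatedly insert a small obstacle, each of which amplifies the value at the origin. The same mechanism is used by Li [9, Lemma 4.3] for the polyharmonic Dirichlet problem.

Let $E\subset B_1$ be a finite, possibly empty, union of spheres centred at $0$. Let $V_E$ be the space of functions in $W$ with zero trace on $E$, and put $z_E=P_{V_E}\chi$. This function is radial and smooth near $0$, hence continuous on $\overline\Omega$. For $E\ne\emptyset$, it follows that $z_E\in C_E\subset V_E$, so $z_E=P_{C_E}\chi$. By Lemma 5.2, $|z_E(0)|$ is bounded independently of $E$. We show that

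$$z_{E\cup\partial B_\varepsilon}(0)\to\Big(1-\frac N4\Big)z_E(0)\qquad\text{as }\varepsilon\to0. \tag{23}$$

Since $z_\emptyset(0)=1$ and $|1-N/4|\ge5/4$, iterating (23) contradicts this bound.

Let $\sigma_\varepsilon$ be the normalized surface measure on $\partial B_\varepsilon$, and let $\phi_\varepsilon\in V_E$ represent $\sigma_\varepsilon$ on $V_E$. The function $\phi_\varepsilon$ is radial, and

$$z_{E\cup\partial B_\varepsilon}=z_E-\frac{z_E(\varepsilon e_1)}{\phi_\varepsilon(\varepsilon e_1)}\,\phi_\varepsilon. \tag{24}$$

Indeed, the right side belongs to $V_{E\cup\partial B_\varepsilon}$, and its difference from $\chi$ is orthogonal to that space.

Let $\Gamma$ be the fundamental solution of $\Delta^2+1$ with Fourier transform $(1+|\xi|^4)^{-1}$. It is smooth away from $0$, and $|x|^{N-4}\Gamma(x)\to c_N>0$ as $x\to0$. Choose $\eta\in C_c^\infty(B_1\setminus E)$ equal to $1$ near $0$. For small $\varepsilon$, the function $\phi_\varepsilon-\eta\,(\Gamma*\sigma_\varepsilon)\in V_E$ represents a right side that is bounded in $L^2$ and vanishes on a fixed neighborhood of $0$. By interior estimates, this function is bounded near $0$, uniformly in $\varepsilon$. Consequently

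$$\varepsilon^{N-4}\phi_\varepsilon(0)\to c_N,\qquad\varepsilon^{N-4}\phi_\varepsilon(\varepsilon e_1)\to c_N\int|e_1-x|^{4-N}\,d\sigma_1(x).$$

The function $h(x)=|e_1-x|^{4-N}$ is biharmonic in $B_1$. Its mean over $\partial B_r$ is therefore

$$h(0)+\frac{r^2}{2N}\Delta h(0)=1+\frac{4-N}{N}\,r^2.$$

Letting $r\to1$, with dominated convergence, shows that the last integral equals $4/N$. Hence $\phi_\varepsilon(0)/\phi_\varepsilon(\varepsilon e_1)\to N/4$, and (24) gives (23). $\square$

## 6. Conclusion

For distributed control on $C^{1,1}$ domains and the perturbation spaces $X_p$, the optimal state is Lipschitz stable in $W^{1,\infty}$ in dimensions two and three, and in $L^\infty$ in dimensions four to seven, whatever the state constraints are. Under the coercivity condition (AC), the first estimate carries over to the semilinear problem of [7]. Even for smooth data, Lipschitz stability fails in every Hölder norm above these norms, in $L^q$ with $q>2$ for the control, and in $L^\infty$ for the state when $N\ge9$. We have not treated the dimension $N=8$. Boundary control and additional control constraints are also outside the scope of the method, since Lemma 2.4 uses that every state in $K$ is attained by an admissible control.

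## References

[1] Alt, W., Griesse, R., Metla, N. and Rösch, A., Lipschitz stability for elliptic optimal control problems with mixed control-state constraints. *Optimization* 59 (2010), 833–849.

[2] Caffarelli, L. A. and Friedman, A., The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 6 (1979), 151–184.

[3] Casas, E., Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.* 24 (1986), 1309–1318.

[4] Casas, E., Mateos, M. and Vexler, B., New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.* 20 (2014), 803–822.

[5] Frehse, J., On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.* 9 (1973), 91–103.

[6] Gilbarg, D. and Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order* (2nd ed.). Berlin: Springer 1983.

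[7] Griesse, R., Lipschitz stability of solutions to some state-constrained elliptic optimal control problems. *Z. Anal. Anwend.* 25 (2006), 435–455.

[8] Hinze, M. and Meyer, C., Stability of semilinear elliptic optimal control problems with pointwise state constraints. *Comput. Optim. Appl.* 52 (2012), 87–114.

[9] Li, H., Counterexamples for polyharmonic Dirichlet problems and $m$-harmonic capacity. Preprint, arXiv:2611.39554 (2026).

[10] Malanowski, K. and Tröltzsch, F., Lipschitz stability of solutions to parametric optimal control for elliptic equations. *Control Cybernet.* 29 (2000), 237–256.

[11] Mayboroda, S. and Maz'ya, V., Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation. *Invent. Math.* 175 (2009), 287–334.

[12] Maz'ya, V. G., Behaviour of solutions to the Dirichlet problem for the biharmonic operator at a boundary point. In: *Equadiff IV*. Lecture Notes Math. 703. Berlin: Springer 1979, pp. 250–262.

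[13] Pozzolini, C. and Léger, A., A stability result concerning the obstacle problem for a plate. *J. Math. Pures Appl.* 90 (2008), 505–519.

[14] Qui, N. T. and Wachsmuth, D., Full stability for a class of control problems of semilinear elliptic partial differential equations. *SIAM J. Control Optim.* 57 (2019), 3021–3045.

[15] Zarantonello, E. H., Projections on convex sets in Hilbert space and spectral theory. In: *Contributions to Nonlinear Functional Analysis*. New York: Academic Press 1971, pp. 237–424.
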